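# Sharp and Signal-Dependent Cumulative Coherence Conditions for $\ell_1-\ell_2$-Minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the constrained $\ell_1-\ell_2$-minimization model for real matrices with unit columns, bounded noise, and cumulative coherence function $\mu_1$. To each vector $u$ with $s$ nonzero entries we attach a number $\kappa(u)\in[2s-\sqrt s,\,2s]$, and we prove that $\mu_1(\kappa(u)-1)<1$ guarantees its stable recovery. Over all such matrices, this condition is optimal to within one unit of its integer argument. In particular, $\mu_1(2s-1)<1$ guarantees stable recovery of all $s$-sparse vectors, and no weaker condition on $\mu_1$ does so. We also bound the error of every stationary point under $\mu_1(2s+q)<1$, where $q$ is the integer nearest to $\sqrt s$, and this integer argument cannot be lowered. If the nonzero entries are independent standard Gaussians, then with probability tending to one as $s\to\infty$, the condition $\mu_1(2s-0.79\sqrt s)<1$ suffices for every stationary point. By contrast, for $s\ge2$, $\ell_1$-minimization can fail under $\mu_1(2s-2)<1$ whatever the magnitudes are.

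**INDEX TERMS** $\ell_1-\ell_2$-minimization, cumulative coherence, stationary point, sparse signal, compressed sensing.

## I. INTRODUCTION

Compressed sensing seeks a sparse or nearly sparse signal $x\in\mathbb R^n$ from data $y$ satisfying $\|y-Ax\|_2\le\epsilon$, where $A\in\mathbb R^{m\times n}$ usually has far fewer rows than columns. Finding the sparsest feasible vector is NP-hard, so the number of nonzero entries is commonly replaced by the $\ell_1$ norm [2]. A nonconvex alternative [3] is the $\ell_1-\ell_2$-minimization model

$$\min_{z\in\mathcal F} f(z),\qquad f(z)=\|z\|_1-\|z\|_2,\qquad \mathcal F=\{z:\|y-Az\|_2\le\epsilon\}.\tag{1}$$

For $\ell_1$-minimization, the mutual coherence condition $\mu<1/(2s-1)$ gives exact [4], [5] and stable [6] recovery of $s$-sparse vectors, and it is sharp [6]. In terms of cumulative coherence, Tropp [7] proved exact recovery under $\mu_1(s-1)+\mu_1(s)<1$. Li and Chen [8] proved stable recovery under $\mu_1(s-1)+\mu_1(2s-1)<1$.

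For model (1), Wen et al. [9] proved stable recovery under $\mu<1/(3s)$. He et al. [10] relaxed this, for $s\ge2$, to

$$\mu<\frac{4s-1-\sqrt{8s+1}}{8s^2-8s}=\frac1{2s-\frac12+\sqrt{2s+\frac14}}.\tag{2}$$

Cumulative coherence conditions were proposed by Xie et al. [11] and by Shi and Wang [1], whose main theorem is our starting point. Tran and Webster [12] showed that the $\ell_1$ null space property implies exact recovery by (1) from noiseless data. The classical $\ell_1$ conditions therefore carry over to that case. For analyses based on restricted isometry and restricted eigenvalues, see [3], [14], [15].

Model (1) is usually solved by the difference of convex functions algorithm (DCA), which in general reaches only stationary points [3]. Yin and Xin [13] showed that, without noise and started from zero, it inherits the uniform guarantees of $\ell_1$-minimization.

This paper makes three contributions.

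1. We give a condition for stable recovery that depends on the magnitudes of the signal and is optimal for each signal to within one unit. Its worst case, $\mu_1(2s-1)<1$, is the weakest possible uniform condition on $\mu_1$.
2. We bound the error of *all stationary points* under a condition that is weaker than (2) and has the least possible integer argument.
3. For signals with sufficiently spread magnitudes, we show that all stationary points remain accurate beyond the threshold at which $\ell_1$-minimization can fail.

To our knowledge, these are the first coherence guarantees for (1) that pass the $\ell_1$ threshold. Magnitude information has been used in a related way for greedy algorithms [16].

Section II contains definitions and lemmas, and Section III states the results. Section IV compares them with earlier conditions, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

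*Notations:* The columns $A_i$ of every matrix have unit $\ell_2$ norm. We write $c_+=\max\{c,0\}$, and $\|w\|_0$ is the number of nonzero entries of $w$. The vector $w_S$ agrees with $w$ on $S$ and vanishes elsewhere. For $1\le s\le n$, the vector $x_{\max(s)}$ retains $s$ entries of $x$ of largest magnitude, and $x_{-\max(s)}=x-x_{\max(s)}$. Throughout, $u$ has exactly $s\ge1$ nonzero entries, with magnitudes $a_1\le\dots\le a_s$.

## II. PRELIMINARY

It is convenient to allow real arguments in the cumulative coherence.

**Definition 1:** For $p\ge0$, let

$$\mu_1(p)=\mu_1(A,p)=\max_i\max\Big\{\sum_{j\ne i}c_j|\langle A_i,A_j\rangle| : 0\le c_j\le1,\ \sum_{j\ne i}c_j\le p\Big\}.$$

For integers $p\le n-1$ this is the usual function [7], and $\mu=\mu_1(1)$. The function is nondecreasing and subadditive. It satisfies $\mu_1(p)\le p\mu$, and $\mu_1(cp)\le c\mu_1(p)$ for $c\ge1$.

**Definition 2:** Let $v(z)=z/\|z\|_2$ for $z\neq0$, and $v(0)=0$. A point $z\in\mathcal F$ is *stationary* for (1) if it minimizes $\|w\|_1-\langle v(z),w\rangle$ over $w\in\mathcal F$.

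This convex function of $w$ is at least $f(w)$, with equality at $w=z$. Hence every local minimizer of (1) is stationary.

**Definition 3:** For $t>0$ and $N\ge s$, put

$$D(t)=\sum_{i=1}^s\Big(1-\frac{a_i}t\Big)_+,\qquad V(t)=\sum_{i=1}^s\Big(\frac{a_i}t-1\Big)_+^2,$$

$$F(t,N)=N-2s+2D(t)+\frac{\|u\|_2}t-\sqrt{V(t)+D(t)+N-s}.$$

The *recovery order* of $u$ is

$$\kappa(u)=\min\{N\ge s+1: F(t,N)\ge0\text{ for all }t>0\}.$$

We also set

$$\omega(u)=\frac{\|u\|_1}{\|u\|_2},\qquad \gamma(u)=\frac1{\|u\|_2}\min_{c\ge0}\sum_{i=1}^s|a_i-c|.$$

We call $u$ *spread* if $s\ge9$ and $a_j\le j\|u\|_2/(8s)$ for all $1\le j\le3\sqrt s$.

These notions depend only on the magnitudes and are invariant under scaling. We have $1\le\omega\le\sqrt s$ and $0\le\gamma\le\omega$, and $\gamma=0$ only when all magnitudes are equal. Differentiation gives

$$\tfrac12\le\partial F/\partial N\le1\qquad(N\ge s+1).\tag{3}$$

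The first lemma is standard.

**Lemma 1 ([2, Theorem 5.3]):** If $w$ is $k$-sparse, then $\|Aw\|_2^2\ge(1-\mu_1(k-1))\|w\|_2^2$.

Lemma 2 shows that $\kappa(u)$ exists and locates it.

**Lemma 2:** We have $F(t,2s)\ge D(t)/2$ for all $t>0$, and

$$2s-\omega(u)\le\kappa(u)\le2s.$$

If $s\ge11$, then $\kappa(u)\le2s-\gamma(u)$.

Lemma 3 measures the growth of $f$ under a perturbation with bounded entries. It is a quantitative, signal-dependent version of the monotonicity and majorization argument of [12].

**Lemma 3:** If $\|r\|_\infty\le t$ and $\|r\|_1=Pt$, with $t>0$ and $P\ge s$, then

$$f(u+r)-f(u)\ge tF(t,P).$$

For $h\in\mathbb R^n$ and $t>0$, the *splitting of $h$ at level $t$* is

$$h=r+g,\qquad r_i=\operatorname{sgn}(h_i)\min\{|h_i|,t\}.$$

Lemma 4 turns an estimate on these splittings into an error bound. Its row-by-row use of the Gram matrix goes back to [4], [5]. A related separation of large and small entries appears in [17].

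**Lemma 4:** Let $N\ge2$, $\delta=\mu_1(N-1)<1$, $b>0$ and $\rho\ge0$. Suppose that at every level $t>0$ the splitting of $h$ satisfies

$$\|r\|_1\le Nt+b\|g\|_1+\rho.\tag{4}$$

Then

$$\|h\|_2\le\frac{(\sqrt2+\sqrt{2b})\|Ah\|_2+4\rho/\sqrt N}{1-\delta}.$$

## III. MAIN RESULT

In Theorems 1–3, $x$ is any vector with $\|y-Ax\|_2\le\epsilon$. The vector $u$ serves as a sparse approximation to $x$.

**Theorem 1:** Let $N\ge\kappa(u)$, and suppose that $\delta=\mu_1(N-1)<1$. Then every $\bar x\in\mathcal F$ with $f(\bar x)\le f(x)$, in particular every solution of (1), satisfies

$$\|\bar x-x\|_2\le\frac1{1-\delta}\Big(7\epsilon+\frac{16\|x-u\|_1}{\sqrt N}\Big).$$

Thus $u$ is the unique solution of (1) when $y=Au$ and $\epsilon=0$.

By Lemma 2, the explicit condition $\mu_1(2s-1-\gamma(u))<1$ is enough when $s\ge11$. The choice $N=2s$ works for every signal and gives the following uniform result.

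**Theorem 2:** If $\delta=\mu_1(2s-1)<1$, then every solution $\bar x$ of (1) satisfies

$$\|\bar x-x\|_2\le\frac1{1-\delta}\Big(7\epsilon+\frac{12\|x_{-\max(s)}\|_1}{\sqrt s}\Big).$$

The next theorem does not require global optimality.

**Theorem 3:** Suppose that $\delta=\mu_1(N-1)<1$, where either

- (a) $N=2s+\frac12+\sqrt{s+\frac14}$, or
- (b) $u$ is spread and $N=2s+1-\omega(u)$.

Then every stationary point $z$ of (1) satisfies

$$\|z-x\|_2\le\frac1{1-\delta}\Big(11\epsilon+\frac{32\|x-u\|_1}{\sqrt N}\Big).\tag{5}$$

In case (a), $\|x-u\|_1$ may be replaced by $\|x_{-\max(s)}\|_1$.

Let $q$ be the integer nearest to $\sqrt s$, so that $q(q-1)<s\le q(q+1)$. Then $\mu_1(2s+q)<1$ implies the hypothesis of case (a).

**Corollary 1:** Under the hypotheses of Theorem 3, the DCA iteration

$$z^{j+1}\in\operatorname*{argmin}_{w\in\mathcal F}\ \|w\|_1-\langle v(z^j),w\rangle$$

is well defined and bounded for every starting point $z^0\in\mathbb R^n$, and all its cluster points satisfy (5). If $y=Au$ and $\epsilon=0$, then $z^j\to u$.

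**Corollary 2:** Let the nonzero entries of $u$ be independent standard Gaussians. With probability tending to one as $s\to\infty$, the vector $u$ is spread and $\omega(u)\ge0.79\sqrt s$. On this event, Theorem 3(b) applies to every matrix with $\mu_1(2s-0.79\sqrt s)<1$.

Our last theorem shows how far these conditions can be relaxed. In it, $\epsilon=0$, the size of the matrix depends on the example, and zero coordinates may be added to or removed from $u$.

**Theorem 4:**

- (a) If $\mu_1(A,2s-1)\ge1$, there is a matrix $A'$ with the same cumulative coherence function as $A$ that maps two different $s$-sparse vectors to the same data.
- (b) Let $s\ge2$, and let $k$ be an integer with $1\le k<\max\{\kappa(u)-2,\ 2s-\omega(u)-1\}$. There is a matrix with $\mu_1(k)<1$ for which $u$ does not solve (1) with $y=Au$.
- (c) For every $u$ with $s\ge2$, there is a matrix with $\mu_1(2s-2)<1$ for which $u$ does not minimize $\|z\|_1$ subject to $Az=Au$.
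- (d) For every $s\ge1$, there are a matrix with $\mu_1(2s+q-1)<1$ and an $s$-sparse $x$ for which (1), with $y=Ax$, has a strict local minimizer different from $x$.

Part (a) shows that Theorem 2 cannot be improved by any condition on $\mu_1$, for any decoder. Part (d) shows that $2s+q$ is the least integer argument for Theorem 3(a).

For $s\ge2$, consider the least integer $k$ such that $\mu_1(k)<1$ guarantees noiseless recovery of a given $u$. By part (b), it is $\lceil\kappa(u)\rceil-1$ or $\lceil\kappa(u)\rceil-2$ for model (1). The condition in Theorem 3(b) is likewise optimal to within one unit. By part (c), $\ell_1$-minimization needs $k\ge2s-1$ for every $u$.

## IV. COMPARISON OF BOUNDARY

The condition of [1, Theorem 1] involves positive integers $s_1\ge s$ and $s_2$. It reads

$$\mu_1(s_1-1)+\frac{\eta}{8\sqrt2s_1s_2-4s_2\sqrt{s_1}}\,\mu_1(s_1+s_2-1)<1,\tag{6}$$

where $\eta=2\sqrt{2s_1s_2}(8s+s_2-4s_1)-\sqrt{s_2}(s_2+8s-20s_1)$. It is asserted there to give stable recovery of $s_1$-sparse vectors.

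For $s_1=s$, the coefficient in (6) equals

$$\frac{4s+s_2}{4\sqrt{ss_2}}+\frac{4\sqrt s}{\sqrt{s_2}\,(2\sqrt{2s}-1)}>1.$$

So (6) implies Tropp's condition $\mu_1(s-1)+\mu_1(s)<1$. By subadditivity, that implies $\mu_1(2s-1)<1$.

For $s_1>s$, the assertion of [1] does not always hold. Take $s=s_2=100$ and $s_1=300$, one of the choices plotted there. Then $\eta=51000-60000\sqrt6<0$. Let $A$ be the *regular simplex* with 400 columns, that is, 400 unit vectors in $\mathbb R^{399}$ with pairwise inner products $-1/399$. Since $\mu_1(299)<1$, condition (6) holds. But the columns sum to zero, so two different 200-sparse vectors have the same data. The proof in [1, (20)] multiplies an upper bound by a coefficient that is negative for these parameters.

By Theorem 4(a), every valid instance of (6) implies $\mu_1(2s_1-1)<1$, so Theorem 2 covers all of them. The same reasoning applies to every other valid uniform condition on $\mu_1$. This comparison concerns the conditions only, as we have not optimized the error constants.

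The improvement is strict. Let $s\ge2$, and take the direct sum of two columns with inner product $0.9$ and a regular simplex with $10s$ columns. Then $\mu_1(p)=0.9$ for $1\le p\le3s$, so Theorems 1–3 apply. Condition (2), Tropp's condition, and (6) with $s_1=s$ all fail.

Table 1 uses $\mu_1(p)\le p\mu$ to express the results through mutual coherence. The noiseless case of its third row already follows from [4], [5] and [12].

**TABLE 1.** Stable recovery by (1) holds when $1/\mu$ exceeds the stated bound.

| Result | Signals | Points covered | Bound |
|---|---|---|---|
| [9] | $s$-sparse | global minimizers | $3s$ |
| [10] | $s$-sparse | global minimizers | $2s-\frac12+\sqrt{2s+\frac14}$ |
| Theorem 2 | $s$-sparse | global minimizers | $2s-1$ |
| Theorem 1 | a given $u$, $s\ge11$ | global minimizers | $2s-1-\gamma(u)$ |
| Theorem 3(a) | $s$-sparse | all stationary points | $2s-\frac12+\sqrt{s+\frac14}$ |
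| Theorem 3(b) | a given spread $u$ | all stationary points | $2s-\omega(u)$ |

## V. NUMERICAL EXAMPLES

These examples are direct evaluations with noiseless data. A regular simplex with $n$ columns has $\mu=1/(n-1)$, and its kernel is spanned by the all-ones vector $\mathbf 1$. For $u\ge0$ and small $t>0$,

$$\|u-t\mathbf 1\|_1=\|u\|_1+(n-2s)t.$$

Hence $\ell_1$-minimization fails for such $u$ whenever $n<2s$.

First, let $u$ have fifty entries equal to 1 and fifty equal to 3. Then $s=100$ and $\gamma(u)=\sqrt{20}\approx4.47$. For $n=196$, Theorem 1 shows that (1) recovers $u$, while $\ell_1$-minimization fails. For $n=194$, model (1) also fails, since $f(u-\mathbf 1)\approx176.85<177.64\approx f(u)$.

Second, let $u$ have the nonzero entries $1,2,\dots,400$. This vector is spread, and $2s-\omega(u)\approx782.67$. For $n=784$, Corollary 1 shows that the DCA converges to $u$ from every starting point, while $\ell_1$-minimization fails. Condition (2) would require $n\ge829$. For $n=782$, formula (7) below shows that $u$ is not even a local minimizer.

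## VI. CONCLUSION

The exact uniform cumulative coherence condition for stable recovery by $\ell_1-\ell_2$-minimization is $\mu_1(2s-1)<1$. Extending the uniform guarantee to all stationary points raises the least integer argument to $2s+q$. For an individual signal, we have determined the least integer argument for global minimizers to within one unit. For spread signals, the argument $2s-\|u\|_1/\|u\|_2$ suffices even for stationary points. The resulting advantage over $\ell_1$-minimization has order $\sqrt s$ for Gaussian entries, and Theorem 4(b) rules out a larger order.

## APPENDIX

We use two elementary properties of $f$. If $|w_i|\le|w_i'|$ for all $i$, the triangle inequality gives

$$0\le f(w')-f(w)\le\|w'\|_1-\|w\|_1.$$

So $f$ is monotone in the magnitudes. Comparing any two vectors with the entrywise minimum of their magnitudes then gives

$$|f(w)-f(w')|\le\|w-w'\|_1.$$

When a level $t$ is fixed, we may divide all vectors by $t$ and assume $t=1$. We then write $U=\|u\|_2$, $D=D(1)$ and $V=V(1)$. Note that $\sum_i\min\{a_i,1\}=s-D$.

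### A. Proof of Lemma 2

Take $t=1$. Since $V+s\le\sum_i\max\{a_i,1\}^2$, the triangle inequality gives $\sqrt{V+s}\le U+D$. Hence

$$\sqrt{V+D+s}\le\sqrt{V+s}+\tfrac12D\le U+\tfrac32D,$$

and $F(1,2s)\ge D/2$. By continuity, the minimum defining $\kappa(u)$ exists and is at most $2s$.

For $t\le a_1$ we have $D(t)=0$, so

$$F(t,N)=N-2s+\frac{\|u\|_2-\sqrt{\|u\|_2^2-2t\|u\|_1+Nt^2}}t\ \longrightarrow\ N-2s+\omega\quad(t\to0).\tag{7}$$

This proves $\kappa(u)\ge2s-\omega$.

Now let $s\ge11$ and $N=2s-\gamma$, so that $N\ge s+1$. Again take $t=1$, and put $E=\sum_i(a_i-1)_+$. Choosing $c=1$ in the definition of $\gamma$ gives $\gamma\le(E+D)/U$. Summing the inequalities

$$a_i^2\ge(a_i-1)_+^2+2(a_i-1)_++1-2(1-a_i)_+$$

gives $U^2\ge V+2E+s-2D$. Therefore

$$\sqrt{V+D+N-s}\le\sqrt{U^2+3D-2E}\le U+\frac{3D-2E}{2U}.$$

It follows that $F(1,N)\ge2D-5D/(2U)$, which is nonnegative if $U\ge5/4$.

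If $U<5/4$, then $D\ge s-\|u\|_1\ge s-\frac54\sqrt s\ge2\sqrt s$. By (3), $F(1,N)\ge D/2-\gamma\ge0$. ∎

### B. Proof of Lemma 3

Take $t=1$, and define

$$\alpha_i=(|u_i|-1)_+,\qquad\beta_i=(|r_i|-\min\{|u_i|,1\})_+.$$

If $|u_i|\ge1$, then $\beta_i=0$, and otherwise $\alpha_i=0$. In both cases $|u_i+r_i|\ge\alpha_i+\beta_i$. Moreover,

$$\|\beta\|_\infty\le1,\qquad\|\beta\|_1\ge L:=P-s+D\ge0.$$

Scale $\beta$ down so that $\|\beta\|_1=L$. Then $\|\beta\|_2^2\le L$. We also have $\|\alpha\|_1=\|u\|_1-s+D$ and $\|\alpha\|_2^2=V$. Monotonicity and the disjointness of the supports give

$$f(u+r)\ge f(\alpha+\beta)\ge\|u\|_1-s+D+L-\sqrt{V+L}=f(u)+F(1,P).\qquad∎$$

### C. Proof of Lemma 4

If $\delta=0$, the columns are orthonormal and the claim is immediate. Otherwise put

$$d=1-\delta,\qquad\lambda=\frac{(N-1)d}{2\delta},\qquad M=N+\lambda.$$

Since $M-1=(N-1)(1+d/(2\delta))$, we have $\mu_1(M-1)\le1-d/2$. Since $N\ge2$,

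$$\frac1\lambda\le\frac{4\delta}{Nd},\qquad\frac M\lambda\le1+\frac{4\delta}d\le\frac4d.\tag{8}$$

If $\|h\|_0\le M$, Lemma 1 gives $\|h\|_2\le\sqrt{2/d}\,\|Ah\|_2$, and we are done. Otherwise, the continuous function $t\mapsto\sum_i\min\{|h_i|/t,1\}$ decreases from $\|h\|_0$ to 0. We may therefore choose a level $t$ with $\|r\|_1=Mt$. At this level, $\|g\|_0\le M$.

If $g_i\ne0$, then $r_i=t\operatorname{sgn}(g_i)$. The numbers $|r_j|/t$, $j\ne i$, lie in $[0,1]$ and sum to $M-1$. By Definition 1,

$$\operatorname{sgn}(g_i)\langle A_i,Ar\rangle\ge t\big(1-\mu_1(M-1)\big)\ge dt/2.$$

Thus $\langle Ag,Ar\rangle\ge dt\|g\|_1/2\ge0$. Consequently $\|Ah\|_2^2=\|Ag+Ar\|_2^2$ is at least both $\|Ag\|_2^2$ and $4\langle Ag,Ar\rangle$. With Lemma 1, this gives

$$\|g\|_2\le\sqrt{2/d}\,\|Ah\|_2,\qquad\|g\|_1\le\frac{\|Ah\|_2^2}{2dt}.$$

Now (4) implies $\lambda t\le b\|Ah\|_2^2/(2dt)+\rho$, and hence

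$$t\le\sqrt{\frac b{2d\lambda}}\,\|Ah\|_2+\frac\rho\lambda.$$

Since $\|r\|_2\le\sqrt M\,t$, (8) yields

$$\|r\|_2\le\frac{\sqrt{2b}\,\|Ah\|_2+4\rho/\sqrt N}d.$$

Adding the bounds for $\|g\|_2$ and $\|r\|_2$ completes the proof. ∎

### D. Proofs of Theorems 1 and 2

Put $h=\bar x-x$ and $\sigma=\|x-u\|_1$. Then $\|Ah\|_2\le2\epsilon$. Split $h=r+g$ at any level $t$. The Lipschitz property of $f$ gives

$$f(u+r)\le f(\bar x)+\|g\|_1+\sigma\le f(u)+\|g\|_1+2\sigma.$$

If $P=\|r\|_1/t$ exceeds $N$, then Lemma 3, (3) and $N\ge\kappa(u)$ give

$$f(u+r)-f(u)\ge t(P-N)/2.$$

So in all cases $\|r\|_1\le Nt+2\|g\|_1+4\sigma$. Lemma 4, with $b=2$ and $\rho=4\sigma$, proves Theorem 1.

For Theorem 2, take $N=2s$ and let $u$ tend to $x_{\max(s)}$ through vectors with exactly $s$ nonzero entries. ∎

### E. Proof of Theorem 3

Put $h=z-x$, $v=v(z)$ and $\sigma=\|x-u\|_1$. Stationarity gives $\|z\|_1-\|x\|_1\le\langle v,h\rangle$. Split $h=r+g$ at an arbitrary level, and rescale so that $t=1$. This does not change $v$.

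Write $z=u+r+e$, where $e=g+x-u$, and let $\xi=\|g\|_1+\sigma$. Then $\|e\|_1\le\xi$, and

$$\|u+r\|_1-\|u\|_1\le\|z\|_1-\|x\|_1+\xi+\sigma\le\langle v,r\rangle+2\xi.\tag{9}$$

We shall prove

$$\|r\|_1\le N+8\xi.\tag{10}$$

Lemma 4, with $b=8$ and $\rho=8\sigma$, then gives (5). The final assertion of the theorem follows by the limit used for Theorem 2.

*Case (a).* Let $S$ be the support of $u$. Put $L=\|r_{S^c}\|_1$ and $R=\|z\|_2$, so that $z=Rv$. By (9),

$$L-\langle v,r_{S^c}\rangle\le2\xi+\sum_{i\in S}c_i,\qquad c_i=|u_i|-|u_i+r_i|+v_ir_i.$$

We claim that $c_i\le1+2|e_i|+(1-2R)_+|v_i|$. If $v_ir_i\le0$, then $c_i\le|r_i|\le1$. Otherwise we may assume by symmetry that $v_i,r_i>0$. If $u_i>0$, then $c_i\le0$. If $u_i<0$, then

$$c_i\le r_i-2(u_i+r_i)+v_ir_i\le1-2(Rv_i-e_i)+v_i.$$

This proves the claim. Summing over $S$ gives

$$L-\langle v,r_{S^c}\rangle\le s+2\xi+2\|e_S\|_1+(1-2R)_+\sqrt s.\tag{11}$$

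Let $K=N-s$. Then $K-\sqrt K=s$ and $K\ge s+\sqrt s$.

If $R\ge\frac12$, we use $\langle v,r_{S^c}\rangle\le\sqrt L$ in (11) to get $L-\sqrt L\le s+4\xi$. The function $L-\sqrt L$ has slope at least $\frac12$ on $[1,\infty)$, so $L\le K+8\xi$.

If $R<\frac12$, we use $\langle v,r_{S^c}\rangle\le\|r_{S^c}\|_2\le R+\|e_{S^c}\|_1$ to get

$$L\le s+4\xi+R+(1-2R)\sqrt s\le K+4\xi.$$

In both situations, $\|r\|_1\le s+L$ gives (10).

*Case (b).* Here $s+1\le N\le2s$. Put $P=\|r\|_1$, so that $\|r\|_2\le\sqrt P$.

Suppose first that $D\ge\frac54\sqrt s$. The inequality $|u_i+r_i|-|u_i|\ge|r_i|-2\min\{|u_i|,1\}$ and (9) give

$$P-\sqrt P\le2s-2D+2\xi\le N-\sqrt N+2\xi.$$

The last step uses $N-\sqrt N\ge2s-(1+\sqrt2)\sqrt s$. Hence $P\le N+4\xi$.

Now suppose that $D<\frac54\sqrt s$. Let $J=\lfloor3\sqrt s\rfloor\ge\frac52\sqrt s$ and $Y=8s/U$. Since $u$ is spread,

$$D\ge\sum_{j=1}^J(1-j/Y)_+.$$

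If $Y\ge J+1$, this sum is at least $J/2$, a contradiction. So $k=\lfloor Y\rfloor\le J$, and

$$D\ge k-\frac{k(k+1)}{2Y}\ge\frac{Y-1}2=\frac{4s}U-\frac12.\tag{12}$$

In particular, $4s/U\le\frac54\sqrt s+\frac12\le s$, so $U\ge4$.

Let $\hat u=u/U$. We have $\|v-\hat u\|_2\le2\min\{1,\|z-u\|_2/U\}$ and $\|z-u\|_2\le\|r\|_2+\xi$. Treating $\|r\|_2\le U$ and $\|r\|_2>U$ separately, we obtain

$$\langle v-\hat u,r\rangle\le\frac{2\|r\|_2^2}U+2\xi\le\frac{2P}U+2\xi.\tag{13}$$

For every $i$,

$$|u_i+r_i|-|u_i|-\hat u_ir_i\ge|r_i|-(2-|\hat u_i|)\min\{|u_i|,1\}.$$

Indeed, if $u_ir_i\le0$, the left side equals $|r_i|-2\min\{|u_i|,|r_i|\}+|\hat u_i||r_i|$, which is at least the right side. If $u_ir_i>0$, the left side is at least $|r_i|-|\hat u_i|$, and $|\hat u_i|\le\min\{|u_i|,1\}$ because $U\ge1$. Furthermore,

$$\sum_{i=1}^s\Big(2-\frac{a_i}U\Big)\min\{a_i,1\}=2s-\omega-\sum_{i=1}^s\Big(2-\frac{a_i}U\Big)(1-a_i)_+\le N-1-D.$$

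Combining these estimates with (9), (13) and (12) gives

$$\Big(1-\frac2U\Big)P\le N-1-D+4\xi\le N-\frac{4s}U+4\xi\le\Big(1-\frac2U\Big)N+4\xi.$$

Since $U\ge4$, (10) follows. ∎

### F. Proofs of Corollaries 1 and 2

The sublevel sets of $f$ in $\mathcal F$ are bounded. Otherwise, normalizing an unbounded sequence in such a set would give a unit vector $w$ with $f(w)=0$ and $Aw=0$. Such a vector is 1-sparse, which contradicts $\|A_i\|_2=1$. Each DCA objective is at least $f$, so each subproblem has a solution.

For $j\ge1$ and $w\in\mathcal F$,

$$f(z^{j+1})\le\|w\|_1-\langle v(z^j),w\rangle.$$

Taking $w=z^j$ shows that $f(z^j)$ is nonincreasing, so the iterates are bounded. If $z\neq0$ is a cluster point, passing to the limit along a subsequence gives $f(z)\le\|w\|_1-\langle v(z),w\rangle$. Thus $z$ is stationary. A cluster point $z=0$ is stationary by definition. Theorem 3 now gives Corollary 1.

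For Corollary 2, let $\tau=1/(16\sqrt s)$. The intervals $((j-1)\tau,j\tau]$, $1\le j\le3\sqrt s$, lie in $[0,3/16]$, where the density of a Gaussian magnitude exceeds $\frac12$. With probability at least $1-3\sqrt s\,\exp(-\sqrt s/32)$, each interval contains a magnitude, and then $a_j\le j\tau$ for these $j$.

By the law of large numbers, $\|u\|_2/\sqrt s\to1$ and $\omega(u)/\sqrt s\to\sqrt{2/\pi}>0.79$ in probability. Finally, $\|u\|_2\ge\sqrt s/2$ implies $\tau\le\|u\|_2/(8s)$. ∎

### G. Proof of Theorem 4

The examples modify the simplex Gram matrix that underlies the classical sharpness of $\mu<1/(2s-1)$; see [6]. Let $W$ be symmetric and entrywise nonnegative, with zero diagonal. Suppose that $Ww=w$ for a vector $w$ with positive entries. Then

$$c^T(I-W)c=\sum_{i<j}W_{ij}w_iw_j\Big(\frac{c_i}{w_i}-\frac{c_j}{w_j}\Big)^2.$$

Hence $I-W=B^TB$ for a matrix $B$ with unit columns and $Bw=0$. If all off-diagonal entries of $W$ are positive, $w$ spans the kernel of $B$.

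*Part (a).* Choose a column of $A$ attaining $\mu_1(A,2s-1)$. Let $c_1,\dots,c_{2s-1}$ be its largest absolute inner products with other columns, padded with zeros if necessary. Their sum $C$ is at least 1.

Partition the edges of the complete graph on $2s$ vertices into $2s-1$ perfect matchings, and set $W_{ij}=c_l/C$ on the $l$th matching. Then $W\mathbf 1=\mathbf 1$. The resulting $B$ satisfies $\mu_1(B,p)\le\mu_1(A,p)$ for all $p$, and its $2s$ columns sum to zero. The direct sum $A'=A\oplus B$ has the required properties.

For the remaining parts, let $\ell\ge2$ and $0<\theta<1$. Put $w^\theta=(1,\dots,1,\theta)\in\mathbb R^{\ell+1}$ and

$$W_{ij}=\frac{1-\theta^2/\ell}{\ell-1}\quad(i\ne j,\ i,j\le\ell),\qquad W_{i,\ell+1}=W_{\ell+1,i}=\frac\theta\ell\quad(i\le\ell).$$

Then $Ww^\theta=w^\theta$. The first value exceeds the second, so the resulting matrix $B_{\ell,\theta}$ satisfies

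$$\mu_1(\ell-1)=1-\theta^2/\ell<1,\qquad\ker B_{\ell,\theta}=\operatorname{span}(w^\theta).$$

By permuting columns and changing their signs, we may assume that $u=(a_1,\dots,a_s,0,\dots,0)$.

*Part (b).* Since $s-1<2s-\omega-1$, we may increase $k$ if necessary so that $\ell=k+1\ge s$. Let $w^0=(1,\dots,1,0)$. By continuity in $\theta$, it suffices to find $t>0$ for which

$$\Phi(t):=\frac{f(u-tw^0)-f(u)}t<0.$$

Direct calculation gives

$$\Phi(t)=\ell-2s+2D(t)+\frac{\|u\|_2}t-R(t),\qquad R(t)^2=\sum_{i=1}^s\Big(\frac{a_i}t-1\Big)^2+\ell-s.$$

For $t\le a_1$ we have $\Phi(t)=F(t,\ell)$. So (7) settles the case $\ell<2s-\omega$.

Otherwise, $\ell\ge2s-\sqrt s$ and $s+1\le\ell+1<\kappa(u)\le2s$. Choose $t$ with $F(t,\ell+1)<0$. By (3) and Lemma 2,

$$0>F(t,\ell+1)\ge F(t,2s)-(2s-\ell-1)\ge\tfrac12D(t)-(\sqrt s-1).$$

Since $R(t)\ge\sqrt{s-\sqrt s}\ge\sqrt s-1$, we get $D(t)\le2R(t)$. Therefore

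$$V(t)+D(t)+\ell+1-s\le R(t)^2+D(t)+1\le(R(t)+1)^2.$$

This gives $\Phi(t)\le F(t,\ell+1)<0$.

*Part (c).* Take $\ell=2s-1$ and $0<t\le a_1$. Then

$$\|u-tw^\theta\|_1=\|u\|_1-(1-\theta)t<\|u\|_1.$$

*Part (d).* Take $\ell=2s+q$, $S=\{1,\dots,s\}$, $x=-w^\theta_S$ and $z=w^\theta_{S^c}$. The feasible set is the line $z+\mathbb Rw^\theta$. Since $q(q-1)<s$, we have $q<\sqrt{s+q}$. For small $\theta$, it follows that

$$0\le f(z)\le s+q-\sqrt{s+q}+\theta<s.$$

As $\tau\to0$,

$$f(z+\tau w^\theta)=f(z)+s|\tau|+\tau f(z)+O(\tau^2).$$

Thus $z$ is a strict local minimizer different from $x$. ∎
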